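# ORACLE MISE OF SAMPLE SMOOTHING DENSITY ESTIMATORS WITH SYMMETRIC NONNEGATIVE KERNELS

Claude

*Autonomous unpublished manuscript*

**0. Summary.** We consider density estimators on $\mathbb R^d$ that attach to each observation a probability density symmetric about it. Its scale, orientation and shape may depend on the location, the sample size and the true density $f$. When $f$ is smooth and positive and $-\log f$ is asymptotically homogeneous, we find the smallest mean integrated squared error in this class, with its constant, in every dimension. For standard normal data it is asymptotic to
$$C_d\,n^{-4/(d+4)}(\log n)^{-d(d+2)/(2d+8)},$$
with $C_d$ explicit. For smooth densities with the tails of a Student distribution on $\nu>1$ degrees of freedom, its exact order is $n^{-(4\nu+2d)/((d+4)\nu+d)}$. Both orders are attained by a single spherical kernel with bandwidth matrices built from a matrix form of Abramson's square root law. These are oracle results: the optimal kernels use $f$.

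*Key words and phrases.* Variable kernels, bandwidth matrices, nonlocality, square root law, Monge–Ampère equation.

**1. Introduction.** Given an i.i.d. sample $x_1,\dots,x_n$ from $f$, the univariate sample smoothing estimator is
$$\hat f(y)=\frac1n\sum_{i=1}^n\frac1{h(x_i)}K\Big(\frac{y-x_i}{h(x_i)}\Big).\tag{1.1}$$
Theorem 2 of Terrell and Scott (1992) gives its asymptotic variance and bias under a monotonicity condition on $h$. For a nonnegative symmetric kernel of unit variance the bias is $(h^2f)''/2$, which vanishes under the law $h\propto f^{-1/2}$ of Abramson (1982). Terrell and Scott also showed that this conclusion can fail. For normal data, distant observations make the bias at the origin of order $(h/\log h)^2$ rather than $h^4$. Their examples concern particular bandwidth rules, and leave open what the best rule can do.

Later work on this nonlocality has centered on the square root law and its repairs. Hall (1992) found that the tails drive its mean integrated squared error (MISE). Hall, Hu and Marron (1995) determined when its fast rate is valid, and gave the slower rates in other cases. McKay (1993), Jones, McKay and Hu (1994) and Giné and Sang (2010) obtained bias of order $h^4$ or $h^6$ from clipped versions, on regions where $f$ is bounded away from zero. The optimal bandwidth function was studied through binning and numerical minimization by Sain and Scott (1996), and in several variables by Sain (2002). Klebanov (2018) chose bandwidth matrices by invariance axioms. We know of no earlier determination of the best MISE over varying bandwidth matrices or varying kernel shapes.

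We solve this optimization problem asymptotically for two broad classes of tails. The competing kernels need only be nonnegative and symmetric, and no smoothness, monotonicity or locality is asked of them. Section 2 gives a lower bound that applies to all of them. Section 3 gives a matrix version of the bias formula, with a remainder bound over the whole space. It follows that bandwidth matrices beat the rate $n^{-4/(d+4)}$ at every sufficiently smooth positive density, in every dimension. Section 4 contains the main result, Theorem 2, which gives the exact asymptotic optimum for light tails. Section 5 gives the exact order for power tails. The longer proofs are in the Appendix.

Several tools are borrowed. Expanding the bias against a test function goes back to McKay, as presented by Giné and Sang (2010). The link between divergence-free positive matrix fields, cofactors of Hessians and optimal transport is due to Serre (2018). The pointwise minimization in our lower bound is that of Epanechnikov (1969), and a similar one occurs in quadratically regularized transport (Garriz-Molina, González-Sanz and Mordant, 2024).

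**2. Symmetric Generalized Kernels.** Throughout, $f$ is a square integrable density and $\|\cdot\|$ is the $L^2$ norm. We write $B_r$ for the open ball of radius $r$ about $0$, $V_d=\operatorname{vol}B_1$, and $\langle x\rangle=(1+|x|^2)^{1/2}$. The letters $C,c$ denote positive constants that may change.

**Definition 1.** *A* symmetric kernel *is a measurable $k(x,z)\ge0$ with $\int k(x,z)\,dz=1$ and $k(x,-z)=k(x,z)$. Its estimator is*
$$\hat f(y)=\frac1n\sum_{i=1}^nk(x_i,y-x_i).$$
*A* standard kernel *$K$ is a bounded, compactly supported, spherically symmetric density with identity covariance. For an invertible matrix $H$ put $K_H(z)=K(H^{-1}z)/|\det H|$.*

Let $M_n(f)$ be the infimum of the MISE over all symmetric kernels. Let $M_n^K(f)\ge M_n(f)$ be the infimum over those of the form $k(x,z)=K_{H(x)}(z)$. Put
$$b=E\hat f-f,\qquad v=\frac1n\iint f(x)k(x,z)^2\,dz\,dx,\qquad \mathcal E(k)=v+\|b\|^2 .$$
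When $b\in L^2$ the MISE equals $\mathcal E(k)-\|f+b\|^2/n$, and otherwise it is infinite. Hence
$$(1-2/n)\,\mathcal E(k)-2\|f\|^2/n\le\text{MISE}\le\mathcal E(k).$$
All our lower bounds are of larger order than $1/n$, so we may work with $\mathcal E$.

Write $\delta\psi(x,z)=\psi(x+z)+\psi(x-z)-2\psi(x)$. By Alexandrov's theorem, a convex function has a second-order Taylor expansion at almost every point. Its Hessian is understood in that sense.

**Proposition 1.** *Fix a ball $B$ and a convex $\phi:\mathbb R^d\to\mathbb R$. Let $U_n\supset B$ be measurable, and let $\Psi_n\in L^2$ be bounded below. Suppose that for almost all $(x,z)$,*
$$\delta\Psi_n(x,z)\ge0\ \text{ if }x\in U_n,\qquad \delta\Psi_n(x,z)\ge\min\{\delta\phi(x,z),1\}\ \text{ if }x\in B.\tag{2.1}$$
*Then for any $h=h_n\to0$,*
$$\inf_k\mathcal E(k)\ge\frac1{nh^d}\Big\{a_d\,\alpha+o(1)-\frac{\Delta_n}{h^2}-\frac{\|\Psi_n\|^2}{nh^{d+4}}\Big\},\tag{2.2}$$
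*where*
$$\alpha=\int_Bf\,(\det\nabla^2\phi)^{\frac1{d+2}},\qquad \Delta_n=2\int_{U_n^c}f\,(\Psi_n-\inf\Psi_n),\qquad a_d=\frac{d+2}{d+4}\Big(\frac{d+2}{V_d}\Big)^{\frac2{d+2}}.$$

*Proof.* We may assume $b\in L^2$. With $\lambda=1/(nh^{d+2})$ we have $\|b\|^2\ge2\lambda\int b\Psi_n-\lambda^2\|\Psi_n\|^2$. By the symmetry of $k$,
$$nh^d\Big(v+2\lambda\int b\Psi_n\Big)=\int f(x)\int\{h^dk^2+h^{-2}k\,\delta\Psi_n\}\,dz\,dx .$$
The points outside $U_n$ contribute at least $-\Delta_n/h^2$, and those of $U_n\setminus B$ at least $0$.

For $x\in B$ use the inequality $h^dk^2+qk\ge tk-(t-q)_+^2/(4h^d)$. It shows that the inner integral is at least
$$\mu_h(x)=\sup_{0\le t\le h^{-2}}\Big\{t-\frac14\int\big(t-h^{-2}\delta\phi(x,hz)\big)_+^2\,dz\Big\}\ge0 .$$
Suppose $S=\nabla^2\phi(x)$ exists and is positive definite. Then $h^{-2}\delta\phi(x,hz)\to z^TSz$ locally uniformly. These functions of $z$ are convex, so for fixed $t$ the integrands are eventually supported in one ball. The expression in braces therefore tends to
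$$t-\frac{2V_d}{(d+2)(d+4)}\,(\det S)^{-1/2}\,t^{(d+4)/2},$$
whose maximum over $t$ is $a_d(\det S)^{1/(d+2)}$. Since $\mu_h$ does not depend on $k$, Fatou's lemma completes the proof. ∎

A simple choice, for $L\ge1$, is
$$\phi=\langle x\rangle,\qquad U_n=B_L,\qquad \Psi_n=(\langle x\rangle-4L)\mathbf 1_{B_L}.\tag{2.3}$$
Let $x\in B_L$. If both points $x\pm z$ lie in $B_L$, then $\delta\Psi_n=\delta\phi$. Otherwise $\delta\Psi_n\ge(4-2\sqrt2)L\ge1$. So (2.1) holds for any $B\subset B_L$, with $\|\Psi_n\|^2\le CL^{d+2}$ and $\Delta_n\le8L\,P(|x_1|\ge L)$.

**3. Bandwidth Matrices.**

3.1. *The Bias.* Let $W$ have the standard density $K$, and put
$$\mathcal Ku(y)=\int u(x)K_{H(x)}(y-x)\,dx,$$
so that $E\hat f=\mathcal Kf$. The operator $\operatorname{div}$ contracts the first index of a tensor field with the gradient.

**Proposition 2.** *Let $m\ge1$, and let $\ell(x)$ be either $1$ or $\langle x\rangle$. Let $H$ be a $C^{m+1}$ field of invertible matrices with $|\nabla^jH|\le C_0\ell^{1-j}$ for $1\le j\le m+1$. Suppose $x\mapsto H(x)w$ has Lipschitz constant at most $1/2$ for each $w\in\operatorname{supp}K$. Then for integrable $u\in C^m$,*
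$$\Big\|\mathcal Ku-\sum_{j<m}\frac{(-1)^j}{j!}\operatorname{div}^j\{u\,E(HW)^{\otimes j}\}\Big\|\le C\sup_{w\in\operatorname{supp}K}\sum_{j\le m}\big\|\ell^{j-m}\nabla^j\{u\,(Hw)^{\otimes m}\}\big\|,$$
*where $C$ depends only on $C_0,K,m,d$.*

The proof is in the Appendix. The odd terms vanish, and the second-order term of the bias is $\frac12\operatorname{div}^2(fHH^T)$. For $d=1$ this is the Terrell–Scott formula.

3.2. *A Cofactor Law.* For smooth $\phi$, the cofactor matrix $\operatorname{cof}\nabla^2\phi$ has divergence zero (Piola's identity). The second-order term therefore vanishes under the rule
$$HH^T=h^2\,\frac{\operatorname{cof}\nabla^2\phi}{f},\qquad \phi\text{ convex}.\tag{3.1}$$
When $d=1$ the cofactor is $1$, and (3.1) is Abramson's law. When $d>1$ there is a function $\phi$ to choose.

Put $p=(d+2)/(d+1)$ and suppose $f>0$. Let $\Omega$ be a convex body, that is, a compact convex set with interior points. By the theorems of Brenier and McCann (Villani, 2003, Theorems 2.32 and 4.8), there is a convex $\phi_\Omega:\mathbb R^d\to\mathbb R$, with all subgradients in $\Omega$, such that
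$$\det\nabla^2\phi_\Omega=\operatorname{vol}(\Omega)\,f^p\Big/\int f^p\quad\text{a.e.}\tag{3.2}$$
Direct substitution gives
$$\int f\,(\det\nabla^2\phi_\Omega)^{\frac1{d+2}}=\operatorname{vol}(\Omega)^{\frac1{d+2}}\|f\|_p,\tag{3.3}$$
$$\int f\det\Big(\frac{\operatorname{cof}\nabla^2\phi_\Omega}f\Big)^{-1/2}=\operatorname{vol}(\Omega)^{-\frac{d-1}2}\|f\|_p^{\frac{d+2}2}=:\Lambda(\Omega).\tag{3.4}$$
The first quantity enters the lower bound (2.2). The second is the variance factor of (3.1). Cutting off (3.1) far from the origin gives part (a) of the next result.

**Theorem 1.** *Let $d\ge1$.*

(a) *If $f$ is everywhere positive and $C^5$, and its derivatives up to order four are square integrable, then $M_n^K(f)=o(n^{-4/(d+4)})$ for every standard $K$.*

(b) *If $f\in L^2$ has bounded support, then $\liminf n^{4/(d+4)}M_n(f)>0$.*

The size of the gain in (a) depends on the tails, to which we now turn.

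**4. Light Tails.**

4.1. *The Exact Asymptotic Optimum.* We assume:

**(L)** The density $f$ is positive, $\log f$ is $C^5$, and the derivatives of $\log f$ up to order five grow at most polynomially. Moreover $-\log f(x)/Q(x)\to1$ as $|x|\to\infty$, where $Q$ is continuous, positive away from $0$, and satisfies $Q(tx)=t^\beta Q(x)$ for all $t>0$ and some $\beta>0$.

Every finite mixture of nonsingular normal densities satisfies (L), as does every product of logistic densities. Put
$$D=\{Q<1\},\qquad L_n=\Big(\frac{2\log n}{d+4}\Big)^{1/\beta}.$$
Then $L_nD$ is approximately the region where $f>n^{-2/(d+4)}$.

**Definition 2.** *Let $\mathcal P(D)$ consist of the $\psi\in L^2(\mathbb R^d)$ with $\delta\psi\ge0$ almost everywhere on $D\times\mathbb R^d$. Set*
$$\kappa(D)=\sup\{\operatorname{vol}\partial\psi(0):\psi\in\mathcal P(D),\ \|\psi\|\le1\}.$$

Mollification shows that each such $\psi$ agrees almost everywhere with a convex function on any ball in $D$. The subdifferential $\partial\psi(0)$ refers to that version. We show in the Appendix that $0<\kappa(D)<\infty$.

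**Theorem 2.** *Under* (L), *in every dimension $d\ge1$,*
$$M_n(f)\sim\Big\{c_d\,\kappa(D)^2\,\|f\|_p^{2d+4}\,L_n^{-d(d+2)}\,n^{-4}\Big\}^{1/(d+4)},\tag{4.1}$$
*where*
$$c_d=4^{-(d+2)}\Big(\frac d{d+4}\Big)^d\Big(\frac{d+2}{V_d}\Big)^4 .$$
*Moreover, $M_n^K(f)$ has the same order as $M_n(f)$ for every standard $K$.*

The body of the density enters (4.1) only through $\|f\|_p$, and no derivative of $f$ appears. The kernels that approach the bound are Epanechnikov kernels following (3.1) and (3.2), mixed with a very small long-range component. That component uses nonlocality deliberately, to spread out the bias caused by the cutoff.

4.2. *Normal Data.* For a ball the constant $\kappa$ can be computed.

**Proposition 3.** *We have $\kappa(B_t)=t^{-d(d+2)/2}\,V_d\,(dV_dJ_d)^{-d/2}$, where*
$$J_d=\min_{1\le c\le2}\Big\{\int_0^1(c-r)^2r^{d-1}dr+\int_1^3(2-c-|r-2|)_+^2\,r^{d-1}dr\Big\}.$$

**Example.** For the standard normal density, $D=B_{\sqrt2}$ and $\|f\|_p^{2d+4}=(2\pi)^{-d}p^{-d(d+1)}$. Hence
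$$M_n(f)\sim C_d\,n^{-4/(d+4)}(\log n)^{-d(d+2)/(2d+8)},$$
$$C_d^{\,d+4}=\frac{(d+2)^4\,\{(d+4)/4\}^{d(d+2)/2}}{(4V_d)^{d+2}\,\{2\pi(d+4)J_d\}^d\,p^{d(d+1)}} .$$
In one variable $J_1=4-7\sqrt7/6$. Table 1 compares the optimum with the best fixed Epanechnikov kernel.

| $d$ | $J_d$ | Best symmetric kernel | Best fixed Epanechnikov kernel |
|---|---|---|---|
| 1 | 0.9133 | $0.321\,n^{-4/5}(\log n)^{-3/10}$ | $0.320\,n^{-4/5}$ |
| 2 | 0.5388 | $0.168\,n^{-2/3}(\log n)^{-2/3}$ | $0.110\,n^{-2/3}$ |
| 3 | 0.3848 | $0.124\,n^{-4/7}(\log n)^{-15/14}$ | $0.0386\,n^{-4/7}$ |

*Table 1. Asymptotic MISE for standard normal data.*

Thus no choice of $h(\cdot)$ in (1.1) with a nonnegative symmetric kernel gains a power of $n$ in MISE for normal data. On the other hand, the optimal balloon estimators of Terrell and Scott (1992, Section 5) have asymptotic MISE of order $n^{-4/(d+4)}$. Sample smoothing beats that order by an unbounded factor in every dimension.

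**5. Power Tails.** Heavier tails allow the cutoff to be placed farther out, and the gain becomes a power of $n$.

**Theorem 3.** *Let $\nu>1$. Suppose $f$ is $C^\infty$, $f\ge c\langle x\rangle^{-d-\nu}$, and $|\nabla^jf|\le C_j\langle x\rangle^{-d-\nu-j}$ for all $j\ge0$. Then for every standard $K$, both $M_n(f)$ and $M_n^K(f)$ have exact order*
$$n^{-(4\nu+2d)/((d+4)\nu+d)} .$$

The multivariate Student densities with $\nu>1$ satisfy these conditions. For them, the rate $n^{-8/(d+8)}$ associated with bias of order $h^4$ is attainable if and only if $\nu\le(d+4)/2$. The upper bound adds successive corrections to (3.1), in the spirit of the single correction of Jones, McKay and Hu (1994).

**Example.** Terrell and Scott remark that the square root law is unbiased for univariate Cauchy data. The cofactor law extends this to all dimensions. Take $f\propto\langle x\rangle^{-d-1}$ and $\phi=\langle x\rangle$. Then
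$$\operatorname{cof}\nabla^2\langle x\rangle=\langle x\rangle^{-d-1}(I+xx^T),\tag{5.1}$$
so we may take $H=h(I+xx^T)^{1/2}$. Fix $h$ with $h|W|<1$.

Let $X$ have density $f$, independently of $W$, and let $\xi$ be a unit vector. Then $T=\xi\cdot X$ is standard Cauchy, and $\xi\cdot(X+H(X)W)$ is distributed as $T+hW_1\sqrt{1+T^2}$. For $|a|<1$ and $|\theta|<\pi/2$,
$$T+a\sqrt{1+T^2}\le\tan\theta\iff\arctan T\le\theta-\arcsin(a\cos\theta).$$
Since $\arctan T$ is uniform, averaging over $\pm a$ recovers the law of $T$. By the Cramér–Wold theorem the bias is zero, and so the MISE is at most $\|K\|^2/(nh^d)=O(1/n)$.

**6. Discussion.** Nonlocality is not peculiar to the square root law. For the densities of Theorems 2 and 3, the tails set a limit for every nonnegative symmetric kernel, and bandwidth matrices reach the order of that limit.

The results have definite boundaries. They concern integrated error and kernels chosen with knowledge of $f$, and we do not construct a data-driven rule. They do not cover kernels with negative values, which can converge faster. Some centering condition such as symmetry is needed, since $k(x,z)=f(x+z)$ has no error at all. We have not found the constant for $M_n^K$, or the constant under power tails. Finally, the logarithmic gains in Table 1 are asymptotic and should not be read as small-sample predictions.

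## APPENDIX

PROOF OF PROPOSITION 2. Fix $w\in\operatorname{supp}K$ and put $g=Hw$. For $0\le t\le1$ the map $T_t(x)=x+tg(x)$ is a $C^{m+1}$ diffeomorphism of $\mathbb R^d$, with Jacobian determinant $j_t\in[2^{-d},2^d]$. For $\varphi\in C_c^\infty$, Taylor's formula and a change of variables give
$$\int u\,\varphi\circ T_1=\sum_{j<m}\frac1{j!}\int u\,g^{\otimes j}\cdot\nabla^j\varphi+\int_0^1\frac{(1-t)^{m-1}}{(m-1)!}\int F_t\cdot\nabla^m\varphi\,dy\,dt,$$
where $F_t=(u\,g^{\otimes m}/j_t)\circ T_t^{-1}$. For $j\le m$, the $j$th derivatives of $1/j_t$ and of $(\nabla T_t)^{-1}$ are $O(\ell^{-j})$. The chain rule therefore gives
$$|\nabla^mF_t|\circ T_t\le C\sum_{j\le m}\ell^{j-m}|\nabla^j(u\,g^{\otimes m})| .$$
Integrate each term by parts and apply the Cauchy–Schwarz inequality to the last. Averaging over $w$ turns the left side into $\int\varphi\,\mathcal Ku$. Now take the supremum over $\|\varphi\|\le1$. ∎

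We need smooth substitutes for $\phi_\Omega$. Write $s_\Omega$ for the support function of $\Omega$. The facts about convex bodies used below are in Schneider (2014).

**Lemma 1.** *Let $f>0$, let $\Omega$ be a convex body, and let $r>0$. There are a convex body $\Omega'$ with $\Omega\subset\Omega'\subset\Omega+\bar B_r$ and smooth convex functions $\phi_1,\phi_2,\dots$ such that*
$$\nabla^2\phi_i\to\nabla^2\phi_\Omega+\tfrac r2\nabla^2\langle x\rangle\quad\text{a.e.}$$
*Each $\phi=\phi_i$, with $A=\operatorname{cof}\nabla^2\phi$, has the following properties:*

(i) *its derivatives of each positive order are bounded, and $\nabla^2\phi\ge\frac r2\langle x\rangle^{-3}I$;*

(ii) $\operatorname{int}\Omega'\subset\nabla\phi(\mathbb R^d)\subset\Omega'$;

(iii) *$L^{d-1}A(Lx)$ converges as $L\to\infty$, locally uniformly in $x\ne0$.*

*Proof.* Choose a convex body $\Omega_1\subset\Omega+\bar B_{r/2}$ that contains $\Omega$ in its interior and whose support function $s$ is $C^\infty$ away from $0$. Put $\Omega'=\Omega_1+\bar B_{r/2}$ and
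$$\phi_i=\max(\phi_\Omega,\,s-i)*\zeta_i+\tfrac r2\langle x\rangle ,$$
where $\zeta_i(x)=i^d\zeta(ix)$ is a standard mollifier.

The maximum is convex and Lipschitz, which gives (i). Since $\phi_\Omega\le\phi_\Omega(0)+s_\Omega$, the maximum equals $s-i$ outside a compact set. This gives (iii). It also shows that $\phi_i-s_{\Omega'}$ is bounded, which gives (ii).

On any fixed ball the maximum equals $\phi_\Omega$ for large $i$. Where $\phi_\Omega$ has a second-order expansion, $\nabla^2(\phi_\Omega*\zeta_i)\to\nabla^2\phi_\Omega$, because $\int o(|y|^2)\,|\nabla^2\zeta_i(y)|\,dy\to0$. ∎

Let $\chi\in C_c^\infty$ satisfy $0\le\chi\le1$, with $\chi=1$ near $0$. Since $\operatorname{div}A=0$,
$$\operatorname{div}^2\{\chi(x/L)^2A(x)\}=L^{-d-1}b_L(x/L),\qquad b_L(x)=\operatorname{tr}\{L^{d-1}A(Lx)\nabla^2(\chi^2)(x)\}.\tag{A.1}$$
By (iii), $b_L$ converges in $L^2$ to a limit $b_\infty$. The function in (A.1) has norm $L^{-(d+2)/2}\|b_L\|$.

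PROOF OF THEOREM 1. (a) Apply Lemma 1 with $\Omega=\bar B_1$ and $r=1$, and fix $\eta>0$. By (3.4) and dominated convergence, with dominating function $\eta^{-d/2}f$, we can choose $i$ and then $L$ so that $\Sigma=\chi(x/L)^2A/f+\eta I$ satisfies
$$\int f\,(\det\Sigma)^{-1/2}\le\Lambda(\Omega)+1,\qquad L^{-(d+2)/2}\|b_L\|\le\eta .$$
The field $\Sigma^{1/2}$ is $C^5$ and is constant outside a compact set. Take $H=h\Sigma^{1/2}$. Proposition 2 with $m=4$ and $\ell=1$ gives
$$\mathcal E\le\frac{\|K\|^2(\Lambda(\Omega)+1)}{nh^d}+\frac{h^4}4\big\{\eta(1+\|\Delta f\|)+O(h^2)\big\}^2 .$$
With $h=(n\eta^2)^{-1/(d+4)}$ we get $\limsup n^{4/(d+4)}M_n^K\le C\eta^{2d/(d+4)}$, where $C$ does not depend on $\eta$. Let $\eta\to0$.

(b) Use (2.3) with $B=B_L$ a fixed ball containing the support, so that $\Delta_n=0$ and $\alpha>0$. In (2.2) take $h=tn^{-1/(d+4)}$ with $t$ large. ∎

The next lemma is what makes the two bounds in Theorem 2 agree. Fix $\rho<1$ and $R$ with $B_{3\rho}\subset D\subset B_R$. Let $\Pi$ be the cone of nonnegative $\pi\in C_c^\infty(D\times\mathbb R^d)$ that are even in the second variable. For $\pi\in\Pi$ put
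$$b_\pi(y)=\int\pi(x,y-x)\,dx-\int\pi(y,z)\,dz .$$
Then $\int b_\pi\psi=\frac12\iint\pi\,\delta\psi$. Hence $\psi\in L^2$ lies in $\mathcal P(D)$ exactly when $\int b_\pi\psi\ge0$ for all $\pi\in\Pi$.

**Lemma 2.** *The supremum $\kappa=\kappa(D)$ is positive and finite, and is attained by some $\psi^*$. Put $\Omega=\partial\psi^*(0)$. For each $\tau>0$ there is $r\in(0,\rho)$ with the following property. If $\phi$ is any of the functions that Lemma 1 provides for $\Omega$ and $r$, and $\chi$ is supported in $B_r$, then*
$$\inf_{\pi\in\Pi}\|b_\infty+b_\pi\|\le d\kappa+\tau .$$

*Proof.* The function $(|x|-2R)\mathbf 1_{B_R}$ lies in $\mathcal P(D)$, so $\kappa>0$.

*Compactness.* The set $\mathcal P_1=\{\psi\in\mathcal P(D):\|\psi\|\le1\}$ is convex and weakly compact. Convex functions bounded in $L^2(B_{3\rho})$ are uniformly bounded and uniformly Lipschitz on $B_{2\rho}$. So any sequence $\psi_j\in\mathcal P_1$ has a subsequence that converges to some $\psi\in\mathcal P_1$, weakly and also uniformly on $B_{2\rho}$.

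Write $\Gamma(\psi,r)$ for the convex hull of the subgradients of $\psi$ at points of $\bar B_r$. If $r_j\to0$, then along this subsequence $\Gamma(\psi_j,r_j)$ eventually lies in any given neighborhood of $\partial\psi(0)$. In particular $\kappa$ is finite and attained.

*A mixed volume bound.* For compact convex sets let $\operatorname{mv}(\Omega,\Gamma)$ be the right derivative of $\operatorname{vol}(\Omega+t\Gamma)$ at $t=0$. It is $d$ times a mixed volume, so it is continuous and monotone in both arguments. For $\psi\in\mathcal P_1$ and $t>0$, the function $(\psi^*+t\psi)/(1+t)$ belongs to $\mathcal P_1$. Therefore
$$\operatorname{vol}(\Omega+t\,\partial\psi(0))\le(1+t)^d\kappa,\qquad\text{and so}\qquad\operatorname{mv}(\Omega,\partial\psi(0))\le d\kappa .$$
By the compactness just proved, there is $r\in(0,\rho)$ such that
$$\operatorname{mv}(\Omega+\bar B_r,\Gamma(\psi,r))\le d\kappa+\tau\quad\text{for all }\psi\in\mathcal P_1.\tag{A.2}$$

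*Testing $b_\infty$.* Fix $\psi\in\mathcal P_1$ and put $\Gamma=\Gamma(\psi,r)$. Extend $\psi$ from $\bar B_r$ to $\mathbb R^d$ as the supremum of its supporting affine functions at points of $\bar B_r$. Mollify the extension, to get a smooth convex $\psi_\varepsilon$ with gradient in $\Gamma$.

Put $\phi^L(x)=\phi(Lx)/L$, whose Hessian has cofactor $A_L(x)=L^{d-1}A(Lx)$. The gradient of $\phi^L+t\psi_\varepsilon$ is injective. So by Lemma 1(ii),
$$\int\det\nabla^2(\phi^L+t\psi_\varepsilon)\le\operatorname{vol}(\Omega'+t\Gamma),$$
with equality at $t=0$. For positive semidefinite matrices, $\det(S+tS')\ge\det S+t\operatorname{tr}(S'\operatorname{cof}S)$. Letting $t\downarrow0$ gives $\int\operatorname{tr}(A_L\nabla^2\psi_\varepsilon)\le\operatorname{mv}(\Omega',\Gamma)$.

The last integrand is nonnegative. Two integrations by parts and (A.2) now yield
$$\int b_L\psi_\varepsilon=\int\chi^2\operatorname{tr}(A_L\nabla^2\psi_\varepsilon)\le d\kappa+\tau .$$
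Let $\varepsilon\to0$ and then $L\to\infty$. We obtain $\int b_\infty\psi\le d\kappa+\tau$ for all $\psi\in\mathcal P_1$.

*Projection.* Let $e$ be the element of least norm in the closure of the convex set $\{b_\infty+b_\pi:\pi\in\Pi\}$. This closure contains $b_\infty$ and every $e+b_\pi$. Hence $\int e\,b_\pi\ge0$ for all $\pi$, and $\int e\,(b_\infty-e)\ge0$. The first inequality says that $e\in\mathcal P(D)$. The second then gives $\|e\|^2\le\int b_\infty e\le(d\kappa+\tau)\|e\|$. ∎

PROOF OF THEOREM 2. Keep $\psi^*$ and $\Omega$ from Lemma 2, and fix $\tau\in(0,1)$. In each half of the proof, $L$ is a constant multiple of $L_n$, and
$$h=t\,(L^{d+2}/n)^{1/(d+4)}$$
with $t>0$ fixed.

*Lower bound.* Take $L=(1+\tau)L_n$. For fixed $N>|\psi^*(0)|$ put
$$\psi=\max(\psi^*,-N)+\tau\,(|x|^2-2R^2-1)\mathbf 1_{B_R}.$$
The first term belongs to $\mathcal P(D)$ and has norm at most $1$. For $x\in D$, the second difference of the second term is $2\tau|z|^2$ if both points $x\pm z$ lie in $B_R$, and is at least $\tau$ otherwise. So $\psi$ is bounded below, $\partial\psi(0)=\Omega$, $\|\psi\|\le1+C\tau$, and
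$$\delta\psi(x,z)\ge\tau\min(|z|^2,1)\quad\text{a.e. on }D\times\mathbb R^d.\tag{A.3}$$

Let $\Omega_0$ be a convex body in the interior of $\Omega$ with volume at least $(1-\tau)\kappa$. Put $\phi=\phi_{\Omega_0}$, and fix a ball $B$. The function $\psi_L(x)=L\psi(x/L)$ satisfies
$$s_\Omega(x)\le\psi_L(x)-L\psi(0)\le C|x|\quad\text{on }B_{2\rho L}.$$
Choose $a$, independent of $n$, with $\phi+a\ge C|x|$ on $B$. Define
$$\Psi_n=\max\{\psi_L,\ \phi+a+L\psi(0)\}\ \text{ on }B_{2\rho L},\qquad\Psi_n=\psi_L\ \text{ elsewhere}.$$
For large $n$, the second entry of the maximum equals $\Psi_n$ on $B$. Also $\phi-s_\Omega\le\phi(0)-c|x|$. So there are $C_1$ and $R_1$, independent of $n$, such that $B\subset B_{R_1}$, $0\le\Psi_n-\psi_L\le C_1$ everywhere, and $\Psi_n=\psi_L$ outside $B_{R_1}$.

We check (2.1) with $U_n=LD$, for large $n$.

- If $x\in LD\setminus B_{R_1}$, then $\delta\Psi_n\ge\delta\psi_L\ge0$.
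- If $x\in B_{R_1}$ and $|z|\le\rho L$, all three points lie in $B_{2\rho L}$, where $\Psi_n$ is convex. So $\delta\Psi_n\ge0$, and $\delta\Psi_n\ge\delta\phi$ when $x\in B$.
- If $x\in B_{R_1}$ and $|z|>\rho L$, then (A.3) gives $\delta\Psi_n\ge\tau\rho^2L-2C_1\ge1$.

Next, $\|\Psi_n\|^2\sim\|\psi\|^2L^{d+2}$ and $\inf\Psi_n\ge-CL$. By (L), both the $L^1$ and the $L^2$ norm of $f\mathbf 1_{U_n^c}$ are at most $\exp\{-(1-o(1))L^\beta\}$. Hence
$$\Delta_n\le n^{-2(1+\tau)^\beta/(d+4)+o(1)}=o(h^2).$$
Proposition 1 gives
$$\liminf\,\{n^4L^{d(d+2)}\}^{1/(d+4)}M_n\ge t^{-d}\big(a_d\alpha-\|\psi\|^2t^{-d-4}\big).$$
The maximum of the right side over $t$ is $\{c_d\,\alpha^{2d+4}\|\psi\|^{-2d}\}^{1/(d+4)}$. Let $B$ increase to $\mathbb R^d$, use (3.3), and let $\tau\to0$. This proves the lower half of (4.1).

*Upper bound.* Take $L=(1-\tau)L_n$, and choose $r$ and $\chi$ as in Lemma 2. Choose $\phi=\phi_i$ with $i$ so large that
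$$\int f\det(A/f)^{-1/2}\le\Lambda(\Omega)+\tau .$$
This is possible by (3.4) and dominated convergence, since Lemma 1(i) bounds the integrands by $C\langle x\rangle^Cf$ uniformly in $i$. Fix any $\pi\in\Pi$ and any standard $K$. Put $\eta=L^{-d-2}$ and
$$H(x)=h\{\chi(x/L)f^{-1/2}A^{1/2}+\eta I\},$$
$$\pi_n(x,z)=\tfrac12h^2L^{-2d-1}\pi(x/L,z/L),\qquad u(x)=\int\pi_n(x,z)\,dz .$$
By (L), $1/f\le n^{2(1-\tau)^\beta/(d+4)+o(1)}$ on $LD$. So for some $\gamma>0$ and all large $n$,
$$h^2/f\le n^{-2\gamma}\quad\text{on }LD.\tag{A.4}$$
In particular $u\le f$ and $\pi_n(x,z)\le f(x)$ for large $n$, and
$$k(x,z)=\{1-u(x)/f(x)\}K_{H(x)}(z)+\pi_n(x,z)/f(x)$$
is a symmetric kernel.

Its second summand is at most $1$, so $\int k^2dz\le\|K\|^2/\det H+3$. Where $\chi(x/L)=1$ we have $\det H\ge h^d\det(A/f)^{1/2}$. Elsewhere $\det H\ge(h\eta)^d$, and that set has probability smaller than any power of $1/L$. Thus
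$$nh^dv\le\|K\|^2(\Lambda(\Omega)+\tau)+o(1).\tag{A.5}$$

The bias is
$$b=(\mathcal Kf-f)-(\mathcal Ku-u)+\tfrac12h^2L^{-d-1}b_\pi(\cdot/L).$$
By Lemma 1(i), the derivatives of $A^{1/2}$ grow at most polynomially. By (L), the derivatives up to order five of any power $f^q$ are bounded by $C\langle x\rangle^Cf^q$. Hence $|\nabla^jH|\le L^Chf^{-1/2}$ on $LD$ for $j\le5$, while $H=h\eta I$ outside the compact set $L\operatorname{supp}\chi\subset LD$.

By (A.4), Proposition 2 applies with $\ell=1$ for large $n$. With $m=2$ it gives $\|\mathcal Ku-u\|=O(h^2n^{-\gamma})$. For $j\le4$, the quantity $|\nabla^j\{f(Hw)^{\otimes4}\}|$ is at most $L^Ch^4/f$ on $LD$, and at most $Ch^4\langle x\rangle^Cf$ elsewhere. So $m=4$ gives
$$\|\mathcal Kf-f-\tfrac12\operatorname{div}^2(fH^2)\|=O(h^2n^{-\gamma}).$$
Now
$$fH^2=h^2\{\chi(x/L)^2A+2\eta\chi(x/L)f^{1/2}A^{1/2}+\eta^2fI\}.$$
After $\operatorname{div}^2$ is applied, the last two terms have norm $O(h^2\eta)$. By (A.1),
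$$\|b\|^2=\tfrac14h^4L^{-d-2}\{\|b_\infty+b_\pi\|^2+o(1)\}.\tag{A.6}$$

If $\pi=0$, then $k=K_{H(x)}$. In that case (A.5) and (A.6) show that $M_n^K$ has at most the order in (4.1).

For the constant, let $K$ be the spherical Epanechnikov kernel, for which
$$\|K\|^2=\frac{2(d+2)}{V_d\,(d+4)^{(d+2)/2}} .$$
By Lemma 2, choose $\pi$ with $\|b_\infty+b_\pi\|\le d\kappa+2\tau$. Add the bounds from (A.5) and (A.6), minimize over $t$, and let $\tau\to0$. This gives
$$\limsup n^4L_n^{d(d+2)}M_n^{d+4}\le(d+4)^{d+4}\Big(\frac{\|K\|^2\Lambda(\Omega)}4\Big)^4\Big(\frac{d\kappa^2}4\Big)^d .$$
By (3.4) with $\operatorname{vol}\Omega=\kappa$, the right side equals $c_d\,\kappa^2\|f\|_p^{2d+4}$. ∎

PROOF OF PROPOSITION 3. The map $\psi\mapsto t\psi(\cdot/t)$ preserves $\partial\psi(0)$ and multiplies the norm by $t^{(d+2)/2}$. So we may take $t=1$. For $c\ge1$ define
$$\psi_c(x)=|x|-c\quad(|x|<1),\qquad\psi_c(x)=\big(2-c-\big||x|-2\big|\big)_+\quad(|x|\ge1).$$
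Then $\partial\psi_c(0)=\bar B_1$ and $\min_c\|\psi_c\|^2=dV_dJ_d$, since the norm increases for $c\ge2$.

We claim that $\psi_c\in\mathcal P(B_1)$. Let $|x|<1$. The inequality $\delta\psi_c\ge0$ is clear if both or neither of the points $x\pm z$ lie in $B_1$. Otherwise call them $y\notin B_1$ and $y'\in B_1$. The triangle inequality gives
$$2|x|-|y'|\le\min(|y|,\,4-|y|)=2-\big||y|-2\big| .$$
So $2\psi_c(x)-\psi_c(y')\le\psi_c(y)$. This proves the claim, and with it the lower bound on $\kappa(B_1)$.

Conversely, let $\psi\in\mathcal P(B_1)$ have $\operatorname{vol}\partial\psi(0)>0$. Averaging $\psi$ over the orthogonal group keeps it in $\mathcal P(B_1)$ and does not increase its norm. It replaces $\partial\psi(0)$ by the centered ball of the same mean width, whose volume is no smaller by Urysohn's inequality. After rescaling, we may therefore suppose that $\psi$ is radial and $\partial\psi(0)=\bar B_1$.

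Averaging $\delta\psi\ge0$ over $z$ in large balls shows that $\psi\le0$ on $B_1$. So $\psi(x)$ increases to a limit $1-c$ as $|x|\uparrow1$, with $c\ge1$. Its radial slope is at least one, so $\psi\le|x|-c$ on $B_1$.

For almost every $y$ with $1<|y|<3$, we have $\psi(y)\ge2\psi(x)-\psi(2x-y)$ for almost every $x\in B_1$. Letting $x\to y/|y|$ gives $\psi(y)\ge2-c-||y|-2|$. Thus $|\psi|\ge|\psi_c|$ almost everywhere, which proves the upper bound. ∎

PROOF OF THEOREM 3. Put $h=t\,n^{-(\nu-1)/((d+4)\nu+d)}$. The order claimed is that of $1/(nh^d)$, and also that of $h^{4+2(d+2)/(\nu-1)}$.

*Lower bound.* Use (2.3) with $B=B_1$ and $L=(\varepsilon/h^2)^{1/(\nu-1)}$. Then $\Delta_n/h^2\le CL^{1-\nu}/h^2=C\varepsilon$, and
$$\frac{\|\Psi_n\|^2}{nh^{d+4}}\le C(\varepsilon)\,t^{-d-4-2(d+2)/(\nu-1)}.$$
Choose $\varepsilon$ small and then $t$ large. The braces in (2.2) then stay above a positive constant.

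*Upper bound.* Take $t=1$. Let $\mathcal S^q$ be the class of smooth functions, scalar or matrix valued, whose $j$th derivatives are $O(\langle x\rangle^{q-j})$ for every $j$. Then $f\in\mathcal S^{-d-\nu}$ and $1/f\in\mathcal S^{d+\nu}$.

Let $\mathcal T_j^q$ consist of the finite sums of tensors $a\,v_1\otimes\dots\otimes v_j$. Here $a\in\mathcal S^q$ is scalar, and each $v_i$ is either a coordinate vector or the field $x$. For such fields $v_1\cdot\nabla a\in\mathcal S^q$, $\operatorname{div}v_1$ is constant, and $(v_1\cdot\nabla)v_i$ is $0$ or $v_1$. Hence
$$\operatorname{div}\mathcal T_j^q\subset\mathcal T_{j-1}^q.\tag{A.7}$$

Fix $m=2N+2$ with $m(\nu-1)>d+2\nu$. If $\Sigma=HH^T$, spherical symmetry gives $E(HW)^{\otimes2j}=E(W_1^{2j})\operatorname{Sym}\Sigma^{\otimes j}$, where Sym denotes symmetrization. So the expansion of $\mathcal Kf-f$ in Proposition 2 is $\frac12\operatorname{div}^2F(\Sigma)$, where
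$$F(\Sigma)=f\Sigma+\sum_{j=2}^N\frac{2E(W_1^{2j})}{(2j)!}\operatorname{div}^{2j-2}\{f\operatorname{Sym}\Sigma^{\otimes j}\}.$$

We construct $\Sigma^*=\sum_{i=1}^Nh^{2i}\Sigma_i$ with symmetric $\Sigma_i\in\mathcal T_2^{i(\nu-1)}$. Start from $\Sigma_1=f^{-1}\operatorname{cof}\nabla^2\langle x\rangle$, which lies in $\mathcal T_2^{\nu-1}$ by (5.1). For $2\le i\le N$, the coefficient of $h^{2i}$ in $F(\Sigma^*)$ is $f\Sigma_i$ plus a symmetric field determined by $\Sigma_1,\dots,\Sigma_{i-1}$. By (A.7), that field lies in $\mathcal T_2^{i(\nu-1)-d-\nu}$. Choose $\Sigma_i$ to make the coefficient zero.

Put $\sigma=h\langle x\rangle^{(\nu-1)/2}$. Since $\operatorname{div}(f\Sigma_1)=0$, only the powers $h^{2i}$ with $i>N$ remain in $\operatorname{div}^2F(\Sigma^*)$. By (A.7) their coefficients lie in $\mathcal S^{i(\nu-1)-d-\nu}$. Hence
$$|\operatorname{div}^2F(\Sigma^*)|\le Cf\sigma^m\quad\text{where }\sigma\le1.\tag{A.8}$$

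It remains to cut off $\Sigma^*$ while keeping it positive definite. Let
$$G=(I+xx^T)^{1/2}=I+\frac{xx^T}{1+\langle x\rangle}.$$
Then $G\in\mathcal S^1$, $G^{-1}\in\mathcal S^0$, and $G^{-1}x=x/\langle x\rangle$ has entries in $\mathcal S^0$. Therefore $\Sigma_i=GP_iG$ with symmetric $P_i\in\mathcal S^{i(\nu-1)}$. By (5.1), $P_1\ge c\langle x\rangle^{\nu-1}I$.

Let $\theta$ be smooth, with $0\le\theta\le1$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For small $\varepsilon>0$ put
$$P=\theta(\sigma/\varepsilon)\sum_{i=1}^Nh^{2i}P_i+\{1-\theta(\sigma/\varepsilon)\}\varepsilon^2I,\qquad H=GP^{1/2},\qquad\tilde\sigma=\min(\sigma,\varepsilon).$$
Then $P\ge c\tilde\sigma^2I$ and $|\nabla^jP|\le C_j\tilde\sigma^2\langle x\rangle^{-j}$, with constants independent of $h$ and of small $\varepsilon$. The matrix square root is smooth and homogeneous on positive definite matrices, so
$$|\nabla^jH|\le C_j\,\tilde\sigma\,\langle x\rangle^{1-j}.$$
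Fix $\varepsilon$ so small that Proposition 2 applies with $\ell=\langle x\rangle$. Its remainder is then at most $C\|f\tilde\sigma^m\|$.

Where $\sigma<\varepsilon/2$ we have $HH^T=\Sigma^*$, and (A.8) applies. Elsewhere each term of the expansion is $O(f)$, and hence $O(f\tilde\sigma^m)$. Split the integral at $\langle x\rangle=L:=h^{-2/(\nu-1)}$ and use $m(\nu-1)>d+2\nu$. This gives
$$\|b\|^2\le C\int f^2\tilde\sigma^{2m}\le CL^{-d-2\nu}=Ch^{4+2(d+2)/(\nu-1)}.$$
Finally, $\det H\ge c\tilde\sigma^d\ge ch^d$ for large $n$, so $v\le C/(nh^d)$. Both terms have the order claimed. ∎
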